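\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator\Supp{supp}

\begin{document}

\title{Minimal zero supports of cardinality two in essential strata of extremal copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal zero supports of cardinality two of a copositive $n\times n$ matrix are the edges of a graph. For $n\leq 6$ this graph is known to have no edges on the essential strata of exceptional extremal matrices, i.e., on the strata which do not lie on the boundary of other strata. We show that this fails for every $n\geq 7$, and we determine all graphs which occur. Up to isolated vertices, they are exactly the graphs in which each component is either a tree with at most one vertex of degree greater than 4, or has maximum degree at most 4 and a single cycle, of length 4, with degrees at most $2,3,2,4$ in cyclic order. In particular, no exceptional extremal matrix of Hoffman and Pereira lies in an essential stratum.
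\end{abstract}

\section{Introduction}

Let ${\cal S}^n$ be the space of real symmetric $n\times n$ matrices. The \emph{copositive cone} ${\cal C}^n$ consists of those $A\in{\cal S}^n$ for which $x^TAx\geq0$ on $\mathbb R^n_+$. A non-zero $A\in{\cal C}^n$ is \emph{extremal} if all its copositive summands are multiples of $A$. It is \emph{exceptional} if it is not the sum of a positive semi-definite and a nonnegative matrix. A \emph{zero} of $A$ is a non-zero $u\in\mathbb R^n_+$ with $u^TAu=0$, and it is \emph{minimal} if its support $\Supp u=\{i\mid u_i>0\}$ does not strictly contain the support of another zero.

We denote by $G(A)$ the graph on $\{1,\dots,n\}$ whose edges are the minimal zero supports of cardinality two. Thus $ij$ is an edge if and only if $A_{ij}=-\sqrt{A_{ii}A_{jj}}<0$. Copositivity forces $G(A)$ to be triangle-free. Hildebrand \cite{H17} proved that the extremal matrices having only minimal zero supports of cardinality two are the diagonal scalings of the $\{-1,0,1\}$ matrices of Hoffman and Pereira \cite{HP}. Sum-of-squares certificates for these matrices were recently given in \cite{BV}.

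Here we ask what place such supports have in the set of all extremal matrices. By a \emph{stratification} we mean a finite partition of the set of exceptional extremal matrices in ${\cal C}^n$ into semi-algebraic sets, the strata, such that the set of minimal zero supports is constant on each stratum, and a stratum which meets the closure of another is contained in it. Our results do not depend on the choice of stratification. Following Afonin, Hildebrand and Dickinson \cite{AHD}, we call a stratum \emph{essential} if it is not contained in the closure of another one. These are the strata which have to be examined when one tests a closed inner approximation of ${\cal C}^n$ for exactness \cite[Lemma 1.2]{HA}.

In ${\cal C}^5$ the Horn matrix, whose graph is a 5-cycle, is a limit of extremal matrices with minimal zero supports of cardinality three \cite{H12}. In ${\cal C}^6$ supports of cardinality two occur in most of the families listed in \cite{AHD}, but in none of the five which Hildebrand and Afonin \cite[Theorem 3.2]{HA} found to be essential. This suggests that such supports never occur in essential strata. (We recall this being put forward as a conjecture at the end of \cite{AHD}, but have not been able to check the wording.)

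We show that the statement is false for every $n\geq7$, and we determine exactly how far it fails. Call a graph \emph{admissible} if each of its connected components is
\begin{itemize}
\item a tree with at most one vertex of degree greater than 4, or
\item a graph of maximum degree at most 4 with exactly one cycle, where this cycle has length 4 and its vertices have degrees at most $2,3,2,4$ in cyclic order.
\end{itemize}
Our main result, Theorem \ref{th_main}, says that the graphs of essential strata are, up to isolated vertices, exactly the admissible graphs.

We write $A_I$ for the principal submatrix with index set $I$. If $u$ is a zero of $A$, then $Au\geq0$, with equality on $\Supp u$. Every zero is a sum of minimal zeros, and a minimal zero is determined by its support up to a factor \cite{H14}. There are no exceptional matrices of order at most 4 \cite{Dia}. For $\psi_1,\dots,\psi_5>0$ with $\sum\psi_i<\pi$, the matrix $T(\psi)\in{\cal S}^5$ given by
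\[ T_{ii}=1,\quad T_{i,i+1}=-\cos\psi_i,\quad T_{i,i+2}=\cos(\psi_i+\psi_{i+1})\qquad(i\in\mathbb Z_5) \]
is copositive, exceptional and extremal \cite{H12}. As in \cite{H17}, extremality will be tested by the following criterion \cite[Theorem 17]{DH}.

\begin{theorem}\label{th_ext}
A non-zero matrix $A\in{\cal C}^n$ is extremal if and only if its multiples are the only solutions $X\in{\cal S}^n$ of the system
\begin{equation}\label{sys}
(Xu)_k=0\quad\mbox{for all minimal zeros $u$ of $A$ and all $k$ with }(Au)_k=0.
\end{equation}
\end{theorem}

\section{Perturbations of extremal matrices}

Call an extremal matrix $A$ \emph{persistent} if $G(B)=G(A)$ for all extremal $B$ in some neighbourhood of $A$. We work with this notion and return to strata in Section \ref{sec_main}.

\begin{lemma}\label{dense}
The persistent matrices are dense in the set of extremal matrices.
\end{lemma}

\begin{proof}
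In a given relatively open set of extremal matrices choose $A$ with the least number of zero diagonal entries and, subject to this, with the least number of edges. An extremal $B$ close to $A$ then has the same zero diagonal entries. Hence $G(B)\subset G(A)$ by continuity, and equality holds by the choice of $A$.
\end{proof}

The next lemma is the argument of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{merge}
Let $B\in{\cal S}^n$ have unit diagonal, and let $B_{ij}=1$ for some $i\neq j$. If the two principal submatrices obtained by deleting $i$ or $j$ are copositive, then so is $B$.
\end{lemma}

\begin{proof}
The form $x^TBx$ is affine in the direction $e^i-e^j$. Its minimum over the standard simplex is therefore attained at a point with $x_ix_j=0$.
\end{proof}

Call an index set $I$ \emph{active} for $A\in{\cal C}^n$ if $A_I$ is positive semi-definite and has a non-zero nonnegative kernel vector. Part (a) of the following lemma is well known, cf.\ \cite{DDGH}.

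\begin{lemma}\label{local}
Let $A\in{\cal C}^n$, and let $B\in{\cal S}^n$ be sufficiently close to $A$.
\begin{itemize}
\item[(a)] If $u$ is a zero of $A$ and $(Au)_k=0$, then $\Supp u\cup\{k\}$ is active for $A$.
\item[(b)] If $B_I$ is copositive for every $I$ which is active for $A$, then $B$ is copositive.
\item[(c)] If $B$ is copositive, then every set which is active for $B$ is active for $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $y$ vanish outside $\Supp u\cup\{k\}$. Changing its sign if necessary, assume $y_k\geq0$. For small $t>0$ we have $u+ty\geq0$, and hence $0\leq(u+ty)^TA(u+ty)=t^2y^TAy$.

(b) Suppose $B^\nu\to A$ is a sequence of counterexamples. Let $x^\nu$ minimize the form of $B^\nu$ over the nonnegative unit vectors. We may assume that the $x^\nu$ have a common support $I$ and converge to some $x$. The vector $x^\nu_I$ is a local minimizer of the Rayleigh quotient of $B^\nu_I$, hence a global one, and the minimum is negative. In the limit $\lambda_{\min}(A_I)=x^TAx\leq0$. By copositivity $x^TAx=0$, so $I$ is active for $A$. But $B^\nu_I$ is not copositive, a contradiction.

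(c) For fixed $I$, being active is a closed condition on the matrix.
\end{proof}

\begin{lemma}\label{lift}
Let $A$ be extremal, and let $B^\nu\to A$ be copositive. Then along a subsequence there exist extremal matrices $E^\nu\to A$ such that every zero of $B^\nu$ is a zero of $E^\nu$.
\end{lemma}

\begin{proof}
Write $B^\nu$ as a sum of $\dim{\cal S}^n$ matrices which are extremal or zero. A zero of $B^\nu$ is a zero of each summand. The summands are bounded, because ${\cal C}^n$ is closed and pointed, so we may assume that they converge. Their limits add up to $A$ and are thus multiples of $A$. Choose a summand with non-zero limit and rescale it.
\end{proof}

We can now exhibit a support of cardinality two which no perturbation removes.

\begin{lemma}\label{seven}
For every $n\geq7$ there is an exceptional extremal $A\in{\cal C}^n$ such that $\{6,7\}$ is an edge of $G(B)$ for all extremal $B$ close to $A$.
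\end{lemma}

\begin{proof}
First let $n=7$. Fix $0<\theta<\pi/8$, put $c_k=\cos k\theta$, and set
\[ A=\begin{pmatrix}
1&-c_1&c_2&c_2&-c_1&1&-c_1\\
-c_1&1&-c_1&c_2&c_2&-c_1&1\\
c_2&-c_1&1&-c_1&c_2&c_2&-c_3\\
c_2&c_2&-c_1&1&-c_1&c_4&c_4\\
-c_1&c_2&c_2&-c_1&1&-c_3&c_2\\
1&-c_1&c_2&c_4&-c_3&1&-1\\
-c_1&1&-c_3&c_4&c_2&-1&1
\end{pmatrix}. \]
This matrix is invariant under the permutation $(12)(35)(67)$. For $u=e^6+e^7$ we have
\begin{equation}\label{strict}
(Au)_6=(Au)_7=0,\qquad (Au)_k>0\quad(k\neq6,7).
\end{equation}
Subtracting $\min(x_6,x_7)u$ from $x\geq0$ therefore does not increase $x^TAx$. By symmetry and Lemma \ref{merge}, applied to $A_{16}=1$, copositivity has to be checked only on the index sets $(1,2,3,4,5)$ and $(6,2,3,4,5)$. The first submatrix is $T(\theta,\dots,\theta)$. The second is $T(\theta,\theta,\theta,\theta,3\theta)$ with one pair of entries increased from $c_4$ to $c_2$. Hence $A$ is copositive.

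Let $X$ solve \eqref{sys}. Since $T(\theta,\dots,\theta)$ is extremal, we may subtract a multiple of $A$ to achieve $X_{\{1,\dots,5\}}=0$. The minimal zero $z$ with support $\{2,3,6\}$ also satisfies $(Az)_1=0$, and gives $X_{16}=X_{26}=X_{36}=X_{66}=0$. The minimal zero with support $\{4,5,6\}$ gives $X_{46}=X_{56}=0$. Index 7 is treated symmetrically, and then $u$ gives $X_{67}=0$. Thus $A$ is extremal. It is exceptional because $T(\theta,\dots,\theta)$ is.

For $n>7$ we repeat row and column 4, as in \cite{Bau}. This preserves copositivity and \eqref{strict}. It also preserves extremality: the argument above applies to each copy $4'$ of the index 4, and the zeros with supports $\{3,4',5\}$ then annihilate the entries of $X$ between different copies.

By \eqref{strict}, the only set which is active for $A$ and contains both 6 and 7 is $\{6,7\}$. Let $B$ be copositive and close to $A$, and suppose $\{6,7\}$ is not an edge of $G(B)$. By Lemma \ref{local}(a),(c) the unknown $X_{67}$ does not appear in system \eqref{sys} for $B$. Hence $B$ is not extremal.
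\end{proof}

\section{Necessity of admissibility}

Let $H$ be a triangle-free graph. A \emph{near pair} is a pair of vertices at distance 0, 1 or 2. A \emph{biclique} is the vertex set $I=I_+\cup I_-$ of a complete bipartite subgraph with non-empty sides $I_\pm$. The \emph{star} $S_v$ consists of a vertex $v$ and its neighbours.

A \emph{model} on $H$ is a partial symmetric matrix $B$, defined on the near pairs, such that $B_I$ is copositive for each biclique $I$. Let $\Sigma^H$ be the model which equals $-1$ on the edges and 1 on the other near pairs. A positive vector $d$ \emph{balances} $B$ if
\[ \sum_{i\in I_+}d_iu_i=\sum_{i\in I_-}d_iu_i\quad\mbox{for all bicliques $I$ and all zeros $u$ of $B_I$.} \]
A connected graph $H$ is \emph{unstable} if $\Sigma^H$ is a limit of models which no vector balances.

\begin{lemma}\label{unstable}
If $A$ is persistent, then $G(A)$ has no unstable subgraph, induced or not.
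\end{lemma}

\begin{proof}
Let $H\subset G(A)$ be unstable. After a diagonal scaling, $A$ has unit diagonal on the vertices of $H$. If $a,v,b$ is a path in $H$, then $A(e^a+e^v)\geq0$ gives $A_{ab}\geq1$. By the argument of Lemma \ref{merge}, lowering $A_{ab}$ to 1 preserves copositivity, so $A_{ab}=1$ by extremality. Thus $A$ agrees with $\Sigma^H$ on the near pairs of $H$.

Let $N\in{\cal S}^n$ be 0 on these pairs and 1 elsewhere, and put $A'=A+\varepsilon N$ with $\varepsilon>0$. Let $I$ be active for $A'$, with kernel vector $u\geq0$. Then $u$ is a zero of $A$, so $Au\geq0$, and hence $Nu$ vanishes on $I$. Every index of $I$ therefore forms a near pair with a fixed $i\in\Supp u$. So the positive semi-definite matrix $A'_I$ has unit diagonal and a row with entries $\pm1$. It follows that $A'_I=ss^T$ for a $\pm1$ vector $s$, in which both signs occur because $s^Tu_I=0$. Entries $-1$ of $A'_I$ can only be at edges of $H$. Hence $I$ is a biclique of $H$.

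Now replace the entries of $A'$ on the near pairs by those of a model which has no balancing vector. If the model is close enough to $\Sigma^H$, the result is copositive by Lemma \ref{local}(b). Letting $\varepsilon\to0$ and applying Lemma \ref{lift}, we obtain extremal matrices $E$ arbitrarily close to $A$, each having all the zeros which such a model has on its bicliques.

Suppose $H\subset G(E)$, and put $d_i=\sqrt{E_{ii}}$. Then $E_{ab}=-d_ad_b$ on the edges of $H$ and, as above, $E_{ab}\geq d_ad_b$ on the other near pairs. For a zero $u$ of the model on a biclique $I$ we get
\[ 0=u^TEu\geq\Big(\sum_{i\in I_+}d_iu_i-\sum_{i\in I_-}d_iu_i\Big)^2. \]
So $d$ balances the model, which is impossible. Hence $G(E)\neq G(A)$, contradicting persistence.
\end{proof}

We build models from angles, in the manner of the matrices $T(\psi)$. Give each edge $va$ of $H$ a small length $\varphi_{va}>0$. For each vertex $v$ choose a triangle-free graph $R_v$ on the set of its neighbours; the edges of $R_v$ are the pairs which are \emph{straight at $v$}. Suppose each pair $ab$ at distance 2 carries a number $\ell_{ab}\geq0$ such that, for every common neighbour $v$,
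\begin{equation}\label{compat}
\ell_{ab}=\varphi_{va}+\varphi_{vb}\ \mbox{ if }ab\in R_v,\qquad \ell_{ab}\leq|\varphi_{va}-\varphi_{vb}|\ \mbox{ otherwise.}
\end{equation}
This can always be arranged for pairs with only one common neighbour. Put $B_{vv}=1$, $B_{va}=-\cos\varphi_{va}$ and $B_{ab}=\cos\ell_{ab}$.

Then $B$ is copositive on each star $S_v$. Indeed, the Schur complement of $B_{vv}$ dominates entrywise the matrix $(\sigma_{ab}\sin\varphi_{va}\sin\varphi_{vb})$, where $\sigma_{ab}=-1$ on $R_v$ and $\sigma_{ab}=1$ otherwise. The matrix $\sigma$ is copositive by repeated use of Lemma \ref{merge}, because $R_v$ is triangle-free.

Suppose that $B$ is a model and $d$ balances it. For each ordered edge define $\tau_{va}\in(-\frac\pi2,\frac\pi2)$ by
\[ \frac{d_a}{d_v}=\cos\varphi_{va}+\tan\tau_{va}\sin\varphi_{va}=\frac{\cos(\varphi_{va}-\tau_{va})}{\cos\tau_{va}}. \]
Since $d>0$, we have $|\varphi_{va}-\tau_{va}|<\frac\pi2$, and therefore $\tau_{av}=\varphi_{va}-\tau_{va}$. A pair $ab\in R_v$ yields the zero $(u_a,u_v,u_b)=(\sin\varphi_{vb},\sin(\varphi_{va}+\varphi_{vb}),\sin\varphi_{va})$. Its balance equation reduces to
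\begin{equation}\label{opp}
\tau_{va}+\tau_{vb}=0\qquad(ab\in R_v).
\end{equation}
Consequently, if a path $v,a,\dots,b,w$ of total length $s$ is straight at all its inner vertices, then
\begin{equation}\label{path}
\tau_{va}+\tau_{wb}=s,\qquad d_v\cos\tau_{wb}=d_w\cos\tau_{va}.
\end{equation}

\begin{lemma}\label{nec}
Every triangle-free graph $G$ which is not admissible has an unstable subgraph $H$.
\end{lemma}

\begin{proof}
We may assume $G$ connected. Unless stated otherwise, edges have length $t$, and only the pairs mentioned are straight. All models below tend to $\Sigma^H$ as $t\to0$. In each case we assume a balancing vector $d$ and derive a contradiction.

\emph{Case 1: $G$ has a cycle $H$ of length $m\geq5$.} Make $H$ straight at every vertex. The sum of all $\tau_{va}$ equals $mt$ when grouped by edges, and 0 when grouped by vertices.

\emph{Case 2: $G$ contains $H=K_{2,3}$.} Take the model $T(\pi-5t,t,t,t,t)$, which tends to $ss^T$ with $s=(1,1,-1,1,-1)^T$. The vector $x=(s_id_i)_i$ is orthogonal to all its zeros. Then $xx^T$ solves \eqref{sys}, although the model is extremal and not of rank one.

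From now on assume that neither case occurs. Then all cycles have length 4. No path outside a cycle joins two of its vertices, as it would create a triangle, a $K_{2,3}$ or a longer cycle. In particular, two cycles share at most one vertex. Every biclique of a subgraph lies in a star or is a 4-cycle, so condition \eqref{compat} and copositivity have to be checked only on 4-cycles.

We make a cycle $v_1v_2v_3v_4$ \emph{long at $v_1$} by giving $v_1v_4$ length $4t$, making it straight at $v_2$ and $v_3$ but not at $v_1$ or $v_4$, and putting $\ell=2t$ on both diagonals. Then \eqref{compat} holds. The block of $B$ on the cycle is copositive, since it dominates the positive semi-definite matrix $((-1)^{i-j}\cos((i-j)t))$. If $\tau_{v_1v_2}=\tau_{v_1v_4}=\tau$, then \eqref{path}, applied to the two paths from $v_1$ to $v_4$, gives $\cos(3t-\tau)=\cos(4t-\tau)$. Hence
\begin{equation}\label{long}
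\tau_{v_1v_2}=\tau_{v_1v_4}\quad\Longrightarrow\quad \tau_{v_1v_2}=\tfrac72t,\quad\tau_{v_4v_3}=-\tfrac12t,\quad\tau_{v_4v_1}=\tfrac12t.
\end{equation}
Call the cycles of $G$ and its vertices of degree at least 5 \emph{anchors}.

\emph{Case 3: $G$ has at least two anchors.} Choose two of them, with as many cycles among them as possible, and a shortest path joining them. Let $H$ consist of this path, the chosen cycles, and five edges at each chosen vertex, including those edges at it which belong to the path or a chosen cycle. Make the path straight, and make each chosen cycle long at the end $v_1$ of the path. At a chosen vertex $v$ let $R_v$ be a 5-cycle. Since this cycle is odd, \eqref{opp} gives $\tau_{va}=0$ for all $a$.

Suppose the path has positive length. If it leaves a chosen cycle along $v_1e$, make $v_2e$ and $v_4e$ straight at $v_1$. Then $\tau_{v_1e}=-\frac72t$ by \eqref{opp} and \eqref{long}. So $\tau\leq0$ at both ends of the path, contradicting \eqref{path}.

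Suppose the path is a single vertex $v_1$. If both anchors are cycles, let $R_{v_1}$ join the two neighbours on one cycle to the two on the other. By \eqref{opp} and \eqref{long} all four values $\tau_{v_1a}$ equal $\frac72t$, contradicting \eqref{opp}. If the anchors are a cycle and the vertex $v_1$, choose the 5-cycle $R_{v_1}$ without the edge $v_2v_4$. Then $\tau_{v_1v_2}=\tau_{v_1v_4}=0$, contradicting \eqref{long}.

A tree with at most one anchor is admissible. So in the remaining cases $G$ has maximum degree at most 4 and a single cycle $v_1v_2v_3v_4$, and one of the following holds.

\emph{Case 4: two adjacent vertices $v_1,v_4$ have degree at least 3.} Let $H$ be the cycle, long at $v_1$, with further edges $v_1e$ and $v_4f$. Make $v_2e,v_4e$ straight at $v_1$, and $v_3f,v_1f$ straight at $v_4$. Then $\tau_{v_1v_2}=\tau_{v_1v_4}$ and $\tau_{v_4v_3}=\tau_{v_4v_1}$, contradicting \eqref{long}.

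\emph{Case 5: two opposite vertices $v_1,v_3$ have degree 4.} Let $H$ consist of all edges at $v_1$ and $v_3$. Make the cycle straight at $v_2$ and $v_4$, with $\ell_{v_1v_3}=2t$ and $\ell_{v_2v_4}=0$. Then \eqref{compat} holds, and the block of $B$ on the cycle is positive semi-definite of rank two. Let $R_{v_1}$ and $R_{v_3}$ be paths with three edges from $v_2$ to $v_4$. The sum $\tau_{v_1v_2}+\tau_{v_1v_4}+\tau_{v_3v_2}+\tau_{v_3v_4}$ equals 0 by \eqref{opp}, and $4t$ by \eqref{path}.
\end{proof}

\section{Sufficiency of admissibility}

Admissibility enters the converse direction only through the following lemma.

\begin{lemma}\label{span}
Let $G$ be connected and admissible. Let $B$ be a copositive matrix indexed by its vertices, negative on the edges and positive on the other near pairs. Then some vector $x\neq0$ is orthogonal to all zeros of $B$ whose support lies in a biclique of $G$.
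\end{lemma}

\begin{proof}
Scale $B$ to unit diagonal, and write $B_{va}=-\cos\varphi_{va}$ on the edges, with $\varphi_{va}\in[0,\frac\pi2)$. Let $L(I)\subset\mathbb R^I$ be the orthogonal complement of the zeros of $B_I$. If $B_I=P+N$ with $P\succeq0$ and $N\geq0$, then $L(I)$ contains the range of $P$. Recall that for $P\succeq0$ the projection of the range of $P$ onto $\mathbb R^J$ is the range of $P_J$.

On a star we have $B_{S_v}=hh^T+(0\oplus C^v)$, where $h$ is the column with index $v$ and $C^v$ is the Schur complement. Any $y\geq0$ on the neighbours of $v$ extends to a nonnegative vector orthogonal to $h$, by the entry $\sum_ay_a\cos\varphi_{va}$ at $v$. Hence $C^v$ is copositive, $h\in L(S_v)$, and the zeros of $B_{S_v}$ are the extensions of the zeros of $C^v$.

If $\deg v\leq4$, then $C^v$ is not exceptional. So $B_{S_v}=P^v+N^v$, where $N^v\geq0$, and $P^v\succeq0$ agrees with $B$ on the diagonal and in row $v$. For an edge $va$ the space $L(\{v,a\})$ is the range of $B_{\{v,a\}}=P^v_{\{v,a\}}$. We conclude that
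\begin{equation}\label{extend}
\mbox{every vector in $L(\{v,a\})$ extends to one in $L(S_v)$ if $\deg v\leq4$.}
\end{equation}
If $G$ is a tree, start with $h$ on the star of a vertex of maximum degree, and extend outwards by \eqref{extend}.

Otherwise let $Z=\{v,a,w,b\}$ be the cycle, with $\deg a=\deg b=2$, $\deg v\leq4$ and $\deg w\leq3$. Put $F_v=\{a,v,b\}$ and $F_w=\{a,w,b\}$. Let $M_v\subset L(F_v)$ and $M_w\subset L(F_w)$ be the projections of $L(S_v)$ and $L(S_w)$. By \eqref{extend} it suffices to find a non-zero $x\in L(Z)$ with
\begin{equation}\label{two}
x_{F_v}\in M_v,\qquad x_{F_w}\in M_w.
\end{equation}
The space $M_v$ contains the range of $P^v_{F_v}$. So $\dim M_v\geq2$, unless $\varphi_{va}=\varphi_{vb}=0$, in which case $M_v=L(F_v)$ is a line. Hence the first condition in \eqref{two} imposes at most one linear equation on $L(Z)$, and none if $B_{F_v}$ has a zero. The same holds for the second condition. Write $B_Z=P+N$, where $N\geq0$ and $P\succeq0$ has unit diagonal. In particular $L(Z)\neq0$. If $\dim L(Z)\geq3$, we are done.

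If $\dim L(Z)=1$, then $P=ss^T$ with a $\pm1$ vector $s$. A zero $u$ of $B_Z$ satisfies $s^Tu=u^TNu=0$, so its support contains a pair with $B_{ij}=-1$. Thus all minimal zeros of $B_Z$ are supported on edges of the cycle, and there are at least three of them. Both $B_{F_v}$ and $B_{F_w}$ then have zeros, and we are done.

It remains to treat the case where $\dim L(Z)=2$ and neither $B_{F_v}$ nor $B_{F_w}$ has a zero. Then the four angles on the cycle are positive, and the minimal zeros of $B_Z$ must have the supports $\{v,a,w\}$ and $\{v,b,w\}$. Hence $B_{vw}=\cos\eta$, where $\eta=\varphi_{va}+\varphi_{wa}=\varphi_{vb}+\varphi_{wb}$. The first of these zeros is $(u_v,u_a,u_w)=(\sin\varphi_{wa},\sin\eta,\sin\varphi_{va})$, and the second is analogous. Every $x\in L(Z)$ therefore satisfies
\begin{equation}\label{fold}
\frac{x_a+x_w\cos\varphi_{wa}}{\sin\varphi_{wa}}=\frac{x_w\cos\eta-x_v}{\sin\eta}=\frac{x_b+x_w\cos\varphi_{wb}}{\sin\varphi_{wb}}.
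\end{equation}
We show that the second condition in \eqref{two} holds automatically, which finishes the proof.

This is clear if $\deg w=2$, so let $e$ be the third neighbour of $w$. The orthogonal complement of $M_w$ consists of the linear combinations of zeros of $B_{S_w}$ which vanish at $e$. Every zero of $C^w$ has $e$ in its support. A non-zero combination thus exists only if $C^w$ has more than one minimal zero, and then their supports are $\{a,e\}$ and $\{b,e\}$. Since $C^w_{aa}=\sin^2\varphi_{wa}$ and $C^w_{bb}=\sin^2\varphi_{wb}$, the combination is a multiple of the extension of $e^a/\sin\varphi_{wa}-e^b/\sin\varphi_{wb}$. By \eqref{fold} it is orthogonal to $x$.
\end{proof}

Fix an admissible graph $G$ on a set $W$ of $r\geq1$ vertices, and a \emph{root} in each component. We shall extend $\Sigma^G$ to an extremal matrix. The difficulty is that the new zeros must determine all new entries, while imposing only one equation per component on the near pairs of $G$, even after a perturbation. We start from the Motzkin--Straus matrix of a suitable $K_4$-free graph $\Gamma$. Matrices of this kind were used to produce irreducible and extremal matrices in \cite{DZ}.

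Put $\Delta=14r+2$. On the set $\{0,1,2\}\times\mathbb Z_q$ call the subsets $\{s\}\times\mathbb Z_q$ \emph{rows}, and the subsets $\{(0,c),(1,c),(2,c)\}$ and $\{(0,c),(1,c+1),(2,c+2)\}$ \emph{lines}. Let $Q$ be the graph in which two points are adjacent if they share neither a row nor a line. A \emph{label} is a union of two lines such that the second coordinates on one line have cyclic distance at least 5 from those on the other.

A label induces a 6-cycle in $Q$. A point outside the label shares a line with at most one of its points, and the 6-cycle has two disjoint edges between any two rows. Hence every point outside the label is adjacent to both ends of some edge of the label. We fix $q$ so large that, in addition,
\begin{itemize}
\item every edge of $Q$ lies in a triangle, and any two points of a row are adjacent to both ends of some edge;
\item every point and every line is the intersection of two labels;
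\item for any $\Delta+1$ labels there is a label disjoint from all of them.
\end{itemize}

Let $m$ be large, and let $K$ be the disjoint union of $p=\lfloor m^{1/3}\rfloor$ copies of $Q$. The vertex set of $\Gamma$ is $W\cup U\cup K$, and the vertices of $W$ have neighbours only in $U$. The set $U$ consists of the following disjoint pieces.
\begin{itemize}
\item[(a)] For each $v\in W$, a set $U_v$ of $2m$ vertices adjacent to $v$, carrying a perfect matching.
\item[(b)] For each $v\in W$ and $k\in K$, an edge $ij$ with both ends adjacent to $v$. Its \emph{target} is $\{k\}$.
\item[(c)] For each unordered pair $v,w\in W$ which is not near in $G$, a path $i',i,j,j'$. All four vertices are adjacent to $w$, and $i,j$ also to $v$.
\item[(d)] For each pair of lines in different copies of $Q$, an edge. Its \emph{target} is the union of the two lines.
\end{itemize}
Thus $|U|=2rm+O(m^{2/3})\leq3rm$. We add further edges inside $U$.
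\begin{itemize}
\item[(e)] For each $v\in W$ and each $g\in U$ not adjacent to $v$, in turn, choose $i,j\in U_v$ and add the triangle $gij$. We require that $g,i,j$ have mutual distances at least 3 in the current graph on $U$, and that no vertex is chosen as $i$ or $j$ more than $6r$ times.
\end{itemize}
All degrees within $U$ stay at most $\Delta$. At most $6rm$ choices are made in $U_v$, so at least $m$ of its vertices remain available at any time. Hence (e) can be carried out for large $m$. By the distance condition, the triangles added in (e) are the only triangles in $U$. All edges in $U$ other than those in (b) and (d) are given the empty target.

\begin{lemma}\label{labels}
For large $m$ one can join each vertex of $U$ to the points of one label in each copy of $Q$ in such a way that the common neighbourhood in $K$ of the ends of each edge in $U$ is its target, and any two non-adjacent vertices of $U$ have the same label in some copy.
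\end{lemma}

\begin{proof}
Treat the copies independently. In a given copy, first label the ends of the edges whose target meets this copy, so that the two labels have the required intersection. There is no conflict, because the edges in (b) and (d) form an induced matching in $U$. Then go through the other vertices in a fixed order. Give each a uniformly random label among those disjoint from the labels already given to its neighbours. This ensures the first property.

Let $g,g'$ be non-adjacent. In all but at most $4\Delta+4$ copies, $g,g'$ and all their neighbours are labelled randomly. In such a copy fix a label $\Lambda$, and let $\mu$ be the number of labels in $Q$. With probability at least $\mu^{-2\Delta-2}$ the neighbours receive labels disjoint from $\Lambda$ and $g,g'$ receive $\Lambda$, since at each of these steps a favourable choice is available. So the second property fails with probability at most $|U|^2(1-\mu^{-2\Delta-2})^{p-4\Delta-4}$. This tends to 0 as $m\to\infty$.
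\end{proof}

This completes the definition of $\Gamma$. It contains no $K_4$. Indeed, a vertex of $W$ is adjacent to at most two vertices of a triangle in $U$. The triangles in $U$ are edge-disjoint and have no common neighbours in $K$. Finally, targets are independent sets, labels are triangle-free, and $Q$ is tripartite.

A \emph{diamond} $(x,y;i,j)$ is a set of four vertices of $\Gamma$ whose only non-adjacent pair is $xy$; its \emph{spine} is $ij$. We single out certain vertex sets as \emph{cells}, and certain pairs in them as \emph{private}:
\begin{center}
\begin{tabular}{ll}
cell & private pairs\\ \hline
$\{v,i,j\}$, for a matching edge $ij$ in (a) & all three pairs\\
$\{w,i,i'\}$ and $\{w,j,j'\}$ in (c) & all three pairs\\
$(v,k;i,j)$ in (b) & $vk,\ vi,\ vj,\ ij$\\
$(v,w;i,j)$ in (c) & $vw,\ vi,\ vj,\ ij$\\
$(v,g;i,j)$ in (e) & $vg,\ gi,\ gj,\ ij$
\end{tabular}
\end{center}
There is one exception. For each root $v$ we select one diamond $(v,k;i,j)$ in (b) as its \emph{root diamond}. It is not a cell and has no private pairs. The following facts are read off from the construction.
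\begin{itemize}
\item[(C1)] Each edge $ij$ in the neighbourhood of a vertex $v\in W$ either forms a triangular cell with $v$, and then $v$ is the only common neighbour of $i,j$; or it is the spine of a cell or root diamond $(v,x;i,j)$, and then $v,x$ are the only common neighbours of $i,j$. In the latter case $ij$ is the only edge in the common neighbourhood of $v,x$.
\item[(C2)] The edges in the neighbourhood of $v\in W$ which are not spines of cells form a matching.
\item[(C3)] No pair is private to two cells. The private pairs of a diamond lie in no other cell.
\item[(C4)] Let $z$ be a positive vector on a cell $I$. Given the other entries of a symmetric matrix $X_I$, the equation $X_Iz=0$ has exactly one solution in the entries private to $I$.
\end{itemize}
For (C4), note that the private pairs form a triangle, possibly with a pendant edge. In the unknowns $z_az_bX_{ab}$ the coefficient matrix is the unsigned incidence matrix of this graph, which is invertible.

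Let $A^0$ be the matrix with entries $-1$ on the edges of $G$, $-\frac12$ on the edges of $\Gamma$, and 1 elsewhere. For small $\delta>0$, obtain $A$ from $A^0$ by putting
\[ A_{vx}=1-2\delta,\qquad A_{ij}=\frac1{2(1-\delta)}-1>-\frac12 \]
for each cell $(v,x;i,j)$. We call these pairs \emph{lowered} and \emph{raised}, respectively. On such a cell the vectors $e^v-e^x$ and $e^i-e^j$ are eigenvectors with positive eigenvalues, and on $(\alpha,\alpha,\beta,\beta)$ the form equals $(2(1-\delta)\alpha-\beta)^2/(1-\delta)$. Hence on every cell $A$ is positive semi-definite of corank 1, with a positive kernel vector.

\begin{lemma}\label{active}
For small $\delta$ the matrix $A$ is copositive. Each of its active sets is a biclique of $G$, a cell, a subset of a root diamond, or a subset of $U\cup K$ containing no private pair.
\end{lemma}

\begin{proof}
The ends of an edge of $G$ have no common neighbour in $G\cup\Gamma$. So each clique of $G\cup\Gamma$ is an edge of $G$ or a clique of $\Gamma$ with at most three vertices. By repeated use of Lemma \ref{merge}, $A^0$ is copositive.

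In a positive semi-definite matrix with unit diagonal, two indices joined by an entry 1 have equal rows. Identifying such indices in an active set of $A^0$ leaves an active clique, i.e., an edge of $G$ or a triangle of $\Gamma$. Hence an active set $I$ of $A^0$ is a biclique of $G$, on which $A=A^0$, or it induces a complete tripartite subgraph of $\Gamma$, with $A^0=1$ inside the three non-empty parts.

If a tripartite $I$ contains a lowered pair, it is a cell by (C1). Otherwise $A_I\geq A^0_I$ entrywise. By Lemma \ref{local}, $A$ is therefore copositive, and its active sets are among those of $A^0$.

Let $I$ be tripartite, active for $A$, and free of lowered pairs. The rows of $A_I$ within each part are equal. A zero of $A_I$ is a zero of $A^0_I$, and so has equal sums on the three parts. It follows that $I$ contains no raised pair. If $I$ meets $W$, then by (C1) and (C2) it is a triangular cell or lies in a root diamond. Let $I\subset U\cup K$. A private pair in $U\cup K$ is an edge in $U$, and every triangle in $U\cup K$ through it contains a raised pair. Since each edge in $I$ lies in a triangle in $I$, there is no private pair in $I$.
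\end{proof}

\begin{lemma}\label{suff}
The matrix $A$ is extremal, exceptional and persistent, and $G(A)$ consists of $G$ and isolated vertices.
\end{lemma}

\begin{proof}
The claim on $G(A)$ is clear. Let $X$ solve \eqref{sys}. If $(x,y;i,j)$ is a diamond with $A_{xy}=1$ and no raised pair, then $e^x+e^i+e^j$ and $e^y+e^i+e^j$ are minimal zeros, and the equations \eqref{sys} for both apply at $x$ and $y$. Subtracting them gives
\begin{equation}\label{twin}
X_{xx}=X_{xy}=X_{yy}.
\end{equation}
Every non-adjacent pair $xy$ in $U\cup K$ lies in such a diamond. If $x,y\in U$, take the spine in a common label. If $x\in U$ and $y\in K$, take it in the label of $x$ in the copy of $y$. If $x,y$ lie in one row of a copy of $Q$, take it in that copy. If they lie on a line or in different copies, take an edge from (d).

The complement of $\Gamma$ on $U\cup K$ is connected. After subtracting a multiple of $A$, we may thus assume that $X$ vanishes on the diagonal and on the non-adjacent pairs in $U\cup K$. Applying \eqref{twin} to a root diamond $(v,k;i,j)$ gives $X_{vv}=X_{vk}=0$. The zeros $e^a+e^b$ on the edges of $G$ then show that $X$ vanishes on all near pairs of $G$.

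Now the whole diagonal of $X$ is zero. Hence \eqref{sys} forces $X$ to vanish on every triangle of $\Gamma$ without a raised pair. Such triangles cover all edges of $\Gamma$ which are not private. The only remaining pairs are private. On these $X$ vanishes by (C3) and (C4), applied first to the triangular cells and then to the diamonds. So $X=0$, and $A$ is extremal. Being neither nonnegative nor of rank one, it is exceptional.

Let $B$ be extremal and close to $A$. Then $G(B)\subset G(A)$. Suppose that an edge $ab$ of a component $G_1$ of $G$ is missing in $G(B)$. Let $x$ be the vector given by Lemma \ref{span} for $G_1$ and the corresponding submatrix of $B$. Since $B_{\{a,b\}}$ has rank 2, the restrictions of $xx^T$ and $B$ to the near pairs of $G_1$ are linearly independent. Choose a non-zero linear combination $Y$ of them whose diagonal entry at the root is 0.

Define $X$ to equal $Y$ on the near pairs of $G_1$, and 0 on all other pairs which are not private. No proper subset of a cell $I$ is active for $A$, nor therefore for $B$. So $B_I$ has at most one zero $z$ up to a factor, and $z$ is positive. By (C3) and (C4) we can choose the private entries of $X$, first in the triangular cells and then in the diamonds, so that $X_Iz=0$ whenever such a zero exists.

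Let $u$ be a minimal zero of $B$ with $(Bu)_k=0$. By Lemma \ref{local}, the set $I=\Supp u\cup\{k\}$ is one of those listed in Lemma \ref{active}. If $I$ is a biclique of $G_1$, then $(Xu)_k$ is a linear combination of $x_k\,x^Tu=0$ and $(Bu)_k=0$. If $I$ is a cell, then $(Xu)_k=0$ by the choice of the private entries. In all other cases $X_I=0$. Thus $X$ solves system \eqref{sys} for $B$. But $X$ is non-zero and has zero diagonal entries, so it is not a multiple of $B$. This contradicts Theorem \ref{th_ext}. Hence $G(B)=G(A)$.
\end{proof}

\section{Main result}\label{sec_main}

We first relate persistence to strata. An essential stratum meets the closure of no other stratum, and being exceptional is an open condition in ${\cal C}^n$. So an essential stratum is open in the set of extremal matrices, and its elements are persistent.

Conversely, every stratum lies in the closure of an essential one. Indeed, a semi-algebraic set contained in the closure of a disjoint semi-algebraic set has strictly smaller dimension, so every chain of such inclusions ends. This second argument works for any finite semi-algebraic partition, in particular for the partition by extended minimal zero support sets used in \cite{HA}.

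\begin{theorem}\label{th_order}
The cone ${\cal C}^n$ has an essential stratum of exceptional extremal matrices with a minimal zero support of cardinality two if and only if $n\geq7$.
\end{theorem}

\begin{proof}
For $n\leq6$ there is no such stratum by \cite{Dia,H12,AHD,HA}. For $n\geq7$ take an essential stratum whose closure contains the matrix of Lemma \ref{seven}.
\end{proof}

\begin{theorem}\label{th_main}
For a finite graph $G$ the following are equivalent, where graphs are compared up to isolated vertices:
\begin{itemize}
\item[(i)] $G$ is the graph of an essential stratum of exceptional extremal matrices in ${\cal C}^n$ for some $n$.
\item[(ii)] $G$ is the graph of a persistent extremal copositive matrix.
\item[(iii)] $G$ is admissible.
\end{itemize}
\end{theorem}

\begin{proof}
We have seen that (i) implies (ii). Lemmas \ref{unstable} and \ref{nec} show that (ii) implies (iii). If (iii) holds, take an essential stratum whose closure contains the matrix of Lemma \ref{suff}. By persistence its graph is $G$.
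\end{proof}

\begin{corollary}
A matrix in an essential stratum of ${\cal C}^n$ has at most $n$ minimal zero supports of cardinality two, and at least one of larger cardinality. In particular, no exceptional extremal $\{-1,0,1\}$ matrix with unit diagonal lies in an essential stratum.
\end{corollary}

\begin{proof}
An admissible graph is bipartite and has at most $n$ edges. Suppose that $A$ lies in an essential stratum and has no minimal zero support of cardinality greater than two. Put $x_i=\pm\sqrt{A_{ii}}$, with signs given by a bipartition of $G(A)$. Then $x\neq0$ is orthogonal to all minimal zeros, so $xx^T$ solves \eqref{sys}. Hence $A$ is a multiple of $xx^T$ and is not exceptional, a contradiction. The last claim follows because all minimal zeros of such a $\{-1,0,1\}$ matrix have supports of cardinality two \cite{H17}.
\end{proof}

\begin{corollary}
Let ${\cal G}$ be a class of graphs, taken up to isolated vertices. The extremal matrices $A\in{\cal C}^n$ with $G(A)\in{\cal G}$ generate ${\cal C}^n$ as a closed convex cone for every $n$ if and only if ${\cal G}$ contains all admissible graphs.
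\end{corollary}

\begin{proof}
Sufficiency follows from Lemma \ref{dense} and Theorem \ref{th_main}. Conversely, suppose that these matrices generate ${\cal C}^n$. By Milman's converse to the Krein--Milman theorem, applied to a compact base of the cone, they are dense in the set of extremal matrices. So ${\cal G}$ contains the graph of every persistent matrix.
\end{proof}

Thus, to verify that a closed convex inner approximation of the copositive cone is exact, it is enough to test the extremal matrices with admissible graphs, and no admissible graph can be omitted in all orders. The construction in Lemma \ref{suff} is not economical, and we leave open the smallest order in which a given admissible graph occurs.

\end{document}
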